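# A Short Proof of the Loss Expansion for Mixed Sample Data Augmentation: An Averaging Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Park, Yun and Chun, which writes the loss of mixed sample data augmentation (MSDA) as the empirical loss plus input gradient and Hessian terms. We average over the data while the ratio $\lambda$ and the mask $M$ are frozen. The loss becomes $\lambda\Phi(1-M)+(1-\lambda)\Phi(M)$ for one deterministic function $\Phi$, and the regularizers are read off from its Taylor polynomial. No auxiliary random variable or conjugate prior is needed. The identity also exposes a mask symmetry that the original proof uses and that CutMix lacks. We prove the theorem as stated for all masks, together with a stronger form whose remainder function does not depend on the mixing method. For asymmetric masks the stronger form requires a reflected mask distribution, as a two-pixel CutMix example shows.

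## 1 Introduction

Deep networks are often trained on examples synthesized from pairs of training samples. Such *mixed sample data augmentation* (MSDA) includes Mixup [1], which interpolates two inputs, and CutMix [2], which pastes a box from one input into the other. Both interpolate the labels. Park, Yun and Chun [3, Theorem 1] describe these methods by a common formula: the MSDA loss is the empirical loss, plus three regularizers built from input gradients and Hessians, plus a remainder. Their proof introduces a Bernoulli variable to select a label, reverses the order of sampling by Beta–Bernoulli conjugacy, and expands the loss of each pair in the mask coordinates. *How much of this does the formula need?*

Several works have studied the case of Mixup. Zhang et al. [4, Lemma 3.1] proved the expansion that [3] generalizes. Carratino et al. [5] expanded around the mean mixed sample, and Zou et al. [6] treated higher orders. These follow the classical view of input noise as a regularizer [7, 8]. The removal of label mixing goes back, as we recall, to a blog post of Huszár [9]. Closest to our argument, Archambault et al. [10, Lemma 4 and Theorem 1] split the Mixup loss of a pair into two single-label losses and replace the mixing density $p(\lambda)$ by $\lambda(p(\lambda)+p(1-\lambda))$. We use their splitting and reweighting.

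In this paper, we average over the data before touching any mixing distribution. This leaves a single function $\Phi$, shared by all MSDA methods, and the expansion follows from one identity and one application of Taylor's theorem (Theorem 1). The argument also settles which mask distribution belongs in the formula (Theorem 2) and gives a closed form for the coefficients (Corollary 1).

## 2 A Framework for Mixed Sample Data Augmentation

We use the setting of [3]. The data are $(x_i,y_i)\in\mathbb R^n\times\mathbb R$ for $i=1,\dots,m$. Independently of the pair $(i,i')$ being mixed, draw $\lambda\sim\mathrm{Beta}(\alpha,\beta)$ and then a mask $M=M(\lambda)\in\mathbb R^n$ with $\mathbb E[M\mid\lambda]=\lambda\vec1$. The mixed sample is

$$
\tilde x=M\odot x_i+(1-M)\odot x_{i'},\qquad \tilde y=\lambda y_i+(1-\lambda)y_{i'},
$$

where $\odot$ is the entrywise product. The expansion is stated with an expectation $\mathbb E_{\lambda\sim\tilde{\mathcal D}}\mathbb E_M$, where $\mathbb E_M$ is conditional on $\lambda$ and

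$$
\tilde{\mathcal D}=\frac{\alpha}{\alpha+\beta}\mathrm{Beta}(\alpha+1,\beta)+\frac{\beta}{\alpha+\beta}\mathrm{Beta}(\beta+1,\alpha).
$$

**Remark 1.** This expectation has two readings.

- The *literal* reading draws $M(\lambda)$ in both components of $\tilde{\mathcal D}$.
- The *reflected* reading draws $M(\lambda)$ in the first component and $1-M(1-\lambda)$ in the second.

Both give $\mathbb E_M M=\lambda\vec1$. They coincide for *symmetric* masks, meaning that $1-M(1-\lambda)$ and $M(\lambda)$ have the same law. Mixup and independent Bernoulli masks are symmetric. CutMix is not, since the complement of a box is not a box.

**Remark 2.** Masks may be unbounded. As is implicit in [3], the expectations that occur are taken to converge absolutely, which is automatic for bounded masks.

**Notations.** Fix the parameter $\theta$ and write $f=f_\theta$. The loss is $l(x,y)=h(f(x))-yf(x)$, with $h$ and $f$ twice differentiable. The indices $i,i'$ are independent and uniform, and $r$ is an independent uniform training input. Set

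$$
L_m=\mathbb E_i\,l(x_i,y_i),\qquad 
L_m^{\rm MSDA}=\mathbb E_{\lambda\sim\mathrm{Beta}(\alpha,\beta)}\mathbb E_M\mathbb E_{i,i'}\,l(\tilde x,\tilde y).
$$

We write $p_{\alpha,\beta}$ for the Beta density, $h_i'=h'(f(x_i))$, $h_i''=h''(f(x_i))$, and

$$
S^i_{jk}=\mathbb E_r[r_jr_k]+x_{ij}x_{ik},\qquad a_{jk}=\mathbb E_M[(1-M_j)(1-M_k)].
$$

The only result we quote is Taylor's theorem in Peano form: a function $\Phi$ that is twice differentiable at $0$ differs from its second-order Taylor polynomial there by $o(\|u\|^2)$.

## 3 A Short Derivation of the MSDA Loss Expansion

**From an MSDA loss to a single function.** Put $\ell_i(x)=l(x,y_i)$ and

$$
\Phi(u)=\mathbb E_{i,r}\,\ell_i\big(x_i+u\odot(r-x_i)\big),\qquad u\in\mathbb R^n.
$$

This is the training loss when pixel $j$ moves a fraction $u_j$ of the way toward a random input and the label stays fixed. It does not depend on $\alpha$, $\beta$ or the masks.

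**Theorem 1.** *Assume $\mathbb E_r[r]=0$. With $v_i=(1-M)\odot(r-x_i)$, define*

$$
\begin{aligned}
\mathcal R_1&=\mathbb E_i\big[(y_i-h_i')\nabla f(x_i)^\top x_i\big]\;\mathbb E_{\lambda\sim\tilde{\mathcal D}}(1-\lambda),\\
\mathcal R_2&=\tfrac12\,\mathbb E_i\big[h_i''\,\mathbb E_{\lambda\sim\tilde{\mathcal D}}\mathbf G_i\big],\qquad
\mathcal R_3=\tfrac12\,\mathbb E_i\big[(h_i'-y_i)\,\mathbb E_{\lambda\sim\tilde{\mathcal D}}\mathbf H_i\big],
\end{aligned}
$$

*where*

$$
\begin{aligned}
\mathbf G_i&=\mathbb E_M\mathbb E_r\big(\nabla f(x_i)^\top v_i\big)^2=\sum_{j,k}a_{jk}S^i_{jk}\,\partial_jf(x_i)\,\partial_kf(x_i),\\
\mathbf H_i&=\mathbb E_M\mathbb E_r\,v_i^\top\nabla^2f(x_i)v_i=\sum_{j,k}a_{jk}S^i_{jk}\,\partial^2_{jk}f(x_i).
\end{aligned}\tag{1}
$$

*For all masks and under either reading, there is a matrix-valued $\varphi$ with $\lim_{u\to0}\varphi(u)=0$ such that*

$$
L_m^{\rm MSDA}=L_m+\mathcal R_1+\mathcal R_2+\mathcal R_3+\mathbb E_{\lambda\sim\tilde{\mathcal D}}\mathbb E_M\big[(1-M)^\top\varphi(1-M)(1-M)\big].\tag{2}
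$$

*Moreover, under the reflected reading, and hence under both readings for symmetric masks, $u^\top\varphi(u)u$ can be taken to be the Taylor remainder of $\Phi$. The same $\varphi$ then serves for all $\alpha$, $\beta$ and masks.*

The statement through (2) is Theorem 1 of [3].

*Proof.* **Average.** Freeze $\lambda$ and $M$. We have $l(\tilde x,\tilde y)=\lambda\ell_i(\tilde x)+(1-\lambda)\ell_{i'}(\tilde x)$ and

$$
\tilde x=x_i+(1-M)\odot(x_{i'}-x_i)=x_{i'}+M\odot(x_i-x_{i'}).
$$

Therefore

$$
\mathbb E_{i,i'}\,l(\tilde x,\tilde y)=\lambda\,\Phi(1-M)+(1-\lambda)\,\Phi(M).\tag{3}
$$

Integrate (3) over $M$ and $\lambda$, substituting $\lambda\mapsto1-\lambda$ in the second term. The two weights become $\lambda p_{\alpha,\beta}=\frac{\alpha}{\alpha+\beta}p_{\alpha+1,\beta}$ and $\lambda p_{\beta,\alpha}=\frac{\beta}{\alpha+\beta}p_{\beta+1,\alpha}$. So, under the reflected reading,

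$$
L_m^{\rm MSDA}=\mathbb E_{\lambda\sim\tilde{\mathcal D}}\mathbb E_M\,\Phi(1-M).\tag{4}
$$

**Expand.** Each derivative of $\Phi$ in $u_j$ brings out a factor $r_j-x_{ij}$. Since the data are centered, these factors have means $-x_{ij}$ and second moments $S^i_{jk}$, which also gives the equalities in (1). By the chain rule, the gradient $b$ and Hessian $C$ of $\Phi$ at $0$ are

$$
\begin{aligned}
b_j&=\mathbb E_i\big[(y_i-h_i')\,\partial_jf(x_i)\,x_{ij}\big],\\
C_{jk}&=\mathbb E_i\big[\big(h_i''\,\partial_jf(x_i)\,\partial_kf(x_i)+(h_i'-y_i)\,\partial^2_{jk}f(x_i)\big)S^i_{jk}\big].
\end{aligned}
$$

Taylor's theorem gives

$$
\Phi(u)=L_m+b^\top u+\tfrac12u^\top Cu+\varepsilon(u)\|u\|^2,\qquad \lim_{u\to0}\varepsilon(u)=\varepsilon(0)=0.
$$

Insert this in (4) with $u=1-M$, so that $\mathbb E_Mu_j=1-\lambda$ and $\mathbb E_Mu_ju_k=a_{jk}$. The linear term gives $\mathcal R_1$, and the two summands of $C$ give $\mathcal R_2$ and $\mathcal R_3$. This is (2) with $\varphi=\varepsilon I$, and it proves the "moreover" clause.

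For asymmetric masks under the literal reading, the left side of (2) may differ from the right side by a number $\Delta$ when $\varphi=\varepsilon I$. Add $c\min(\|u\|,1)I$ to $\varphi(u)$. This preserves the limit at $0$ and adds $cK$ to the right side, where $0<K<\infty$ because $1-M$ is square integrable with nonzero mean. Take $c=\Delta/K$. ∎

*What does the remainder say?* The last paragraph of the proof could absorb any number, so the bare existence of $\varphi$ says nothing about the regularizers. The substance of the theorem is that the remainder is a Taylor remainder, as in the "moreover" clause. Neither form asserts that the remainder is small, since $1-M$ need not be close to $0$.

*Is the reflection necessary?* The proof in [3, Appendix A] merges the two Beta components into one expectation over $M(\lambda)$. Exchanging the two samples replaces the mask by its complement, so this step tacitly uses symmetry. The numerical check in [3, Figure 1] uses Mixup and independent Bernoulli masks, where the step is valid. For box masks it can fail.

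**Theorem 2.** *There are centered data, a linear $f$, a quadratic $h$ and a CutMix mask with $\mathbb E[M\mid\lambda]=\lambda\vec1$ for which the following hold under the literal reading.*

1. *No single $\varphi$ satisfies (2) for both $(\alpha,\beta)=(1,2)$ and $(2,1)$.*
2. *The Taylor remainder of $\Phi$ is identically zero, yet $L_m^{\rm MSDA}\ne L_m+\mathcal R_1+\mathcal R_2+\mathcal R_3$ at $\alpha=\beta=1$.*

*Proof outline.* Exchanging $\alpha$ and $\beta$ preserves $\tilde{\mathcal D}$, and hence the literal right side of (2). On a two-pixel image it changes the left side. Appendix A gives the computation for both parts.

**Summary.** Formula (2) holds as stated in [3] for every mask. It holds with the Taylor remainder for every symmetric mask, and for every mask after reflection. By Theorem 2, the reflection cannot be dropped from this last statement.

## 4 Comparison of Different Masks: The Role of Covariance

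Identity (3) also expresses the regularizers through the distribution that is sampled in training.

**Corollary 1.** *Let $\kappa=\frac{\alpha\beta}{(\alpha+\beta)(\alpha+\beta+1)}$. Under the reflected reading,*

$$
\mathbb E_{\lambda\sim\tilde{\mathcal D}}(1-\lambda)=2\kappa,\qquad
\mathbb E_{\lambda\sim\tilde{\mathcal D}}\,a_{jk}=\kappa+\mathbb E_{\lambda\sim\mathrm{Beta}(\alpha,\beta)}\operatorname{Cov}(M_j,M_k\mid\lambda),
$$

*where the covariance is that of the training mask.*

*Proof.* The passage from (3) to (4) works for any integrable function in place of $\Phi$. Apply it to $u\mapsto u_j$ and $u\mapsto u_ju_k$. Then use $\mathbb E[M_j\mid\lambda]=\lambda$, the Beta moment $\mathbb E[\lambda(1-\lambda)]=\kappa$, and

$$
\lambda(1-M_j)(1-M_k)+(1-\lambda)M_jM_k=\lambda(1-\lambda)+(M_j-\lambda)(M_k-\lambda).\qquad∎
$$

The qualitative picture of [3] thus survives the reflection. Mixup gives every pair of pixels the weight $\kappa$. Any other mask adds its covariance, which for CutMix favors nearby pixels.

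## 5 Comparison of Different Proofs: What Is Removed

The only earlier proof that we know for general masks is that of [3], which follows [4]. Like ours, it rests on Taylor's theorem and on the loss being affine in the label. Averaging first removes the steps around those two facts.

| Step | Proof in [3] | This proof |
|---|---|---|
| Removing the mixed label | Auxiliary Bernoulli variable, conjugate posterior, merging of two cases | Deterministic identity (3) and a substitution |
| Expanding | One function and one remainder for each pair of samples | One function and one remainder |
| Finding coefficients | First and second derivatives at a general mask, then specialized and averaged | Chain rule at the origin |
| Mask symmetry | Used tacitly | Not needed under the reflected reading |

For Mixup, the reweighting of [10] already avoids conjugacy, but that work treats neither masks nor the expansion. Its reweighting acts on $\lambda$ alone, which suffices there because the complement of a Mixup mask is again a Mixup mask. Identity (3) keeps the complement explicit and so holds for every mask.

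## 6 Conclusion

After averaging over the data, every MSDA method in this framework evaluates the same function $\Phi$ at a mask and at its complement. The regularizers of Park, Yun and Chun come from the gradient and Hessian of $\Phi$ at the origin. This proves their theorem in two short steps and identifies the correct coefficients for asymmetric masks such as CutMix.

## Appendix A: Proof of Theorem 2

Take $x_1=(1,1)$, $x_2=(-1,-1)$, $y_1=y_2=0$, $f(x)=(1,-1)\cdot x$ and $h(t)=t^2/2$. The data are centered and $f(x_i)=0$. The vector $r-x_i$ is $0$ with probability $1/2$ and $\pm(2,2)$ otherwise. Hence

$$
\Phi(u)=(u_1-u_2)^2,
$$

which has zero Taylor remainder.

Place the two pixels at $(0,0)$ and $(\frac12,0)$ on the torus $(\mathbb R/\mathbb Z)^2$. Let $M$ be $0$ inside a uniformly translated axis-parallel square of side $s=\sqrt{1-\lambda}$, and $1$ outside. This is CutMix with wrap-around, so $\mathbb E[M\mid\lambda]=\lambda\vec1$ holds exactly.

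The square meets the row of the pixels with probability $s$. Given this, it covers exactly one of them with probability $2\min(s,1-s)$. Since $\Phi(M)=\Phi(1-M)=\mathbf 1\{M_1\ne M_2\}$, identity (3) gives

$$
L_m^{\rm MSDA}=J(\alpha,\beta):=\mathbb E_{\lambda\sim\mathrm{Beta}(\alpha,\beta)}\big[2s\min(s,1-s)\big].
$$

The variable $s$ has density $2s$ under $\mathrm{Beta}(1,1)$ and density $4s^3$ under $\mathrm{Beta}(1,2)$. Thus

$$
\begin{aligned}
J(1,1)&=\int_0^{1/2}4s^3\,ds+\int_{1/2}^14s^2(1-s)\,ds=\frac1{16}+\frac{11}{48}=\frac{35}{120},\\
J(1,2)&=\int_0^{1/2}8s^5\,ds+\int_{1/2}^18s^4(1-s)\,ds=\frac1{48}+\frac{19}{80}=\frac{31}{120}.
\end{aligned}
$$

Since $p_{1,2}+p_{2,1}=2p_{1,1}$, we also get $J(2,1)=39/120$.

For part 1, fix $\varphi$. The literal right side of (2) depends on $(\alpha,\beta)$ only through $\tilde{\mathcal D}$, which is the same for $(1,2)$ and $(2,1)$. The left sides are $31/120$ and $39/120$, so (2) cannot hold for both.

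For part 2, $\alpha=\beta=1$ gives $\tilde{\mathcal D}=\mathrm{Beta}(2,1)$. As $\Phi$ equals its Taylor polynomial, the literal reading gives

$$
L_m+\mathcal R_1+\mathcal R_2+\mathcal R_3=\mathbb E_{\lambda\sim\mathrm{Beta}(2,1)}\mathbb E_M\,\Phi(1-M)=\frac{39}{120},
$$

whereas $L_m^{\rm MSDA}=J(1,1)=35/120$. ∎
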